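# A short proof of the overlap bound for the EM algorithm for Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Fu derived the correct convergence of the EM algorithm for Gaussian mixtures from one estimate: at the true parameters, the large-sample Jacobian of the EM mapping has Euclidean norm $o(e^{0.5-\varepsilon})$ as the overlap $e$ of the components tends to zero. This paper proves the estimate by one differentiation and one application of Hölder's inequality. The dimension and the number of components are fixed, the mixing proportions are bounded below, and all covariance eigenvalues are comparable to the largest one, $\lambda$. The estimate also needs a restriction on $\lambda$, which is missing from its original statement. We prove it when $\lambda+\lambda^{-1}=O(e^{-0.5-\varepsilon})$ for every $\varepsilon>0$, and we show that it is false otherwise. In fact, for small $e$ the norm has exact order $eL(L+\lambda+\lambda^{-1})$, where $L=\log(1/e)$. Local contraction of the algorithm, for small overlap and large samples, holds at every scale $\lambda$.

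*Keywords:* EM algorithm; Gaussian mixture; Overlap measure; Hölder's inequality; Contraction mapping

## 1. Introduction

The expectation-maximization (EM) algorithm [1] is the usual way to compute maximum likelihood estimates for finite mixtures. Its classical theory gives convergence to stationary points of the likelihood [2] and local linear convergence near the consistent solution [3]. For Gaussian mixtures, Xu and Jordan [4] related its speed to the separation of the components. Ma, Xu and Jordan [5] introduced an average overlap $e$ and bounded the asymptotic convergence rate by $o(e^{0.5-\varepsilon})$, and Ma and Xu [6] extended the analysis to exponential families.

Ma and Fu [7, Theorem 1] then stated the same bound for the Euclidean norm of the Jacobian of the EM mapping, from which they concluded that the mapping is locally a contraction. Their proof computes nine kinds of blocks of the Jacobian and estimates them one at a time. The estimates rest on a lemma about regular, balanced and convertible polynomials, whose proof is left to [5]. Later analyses [8–12] give explicit basins of attraction in terms of the distances between the means. They assume spherical or common covariance matrices, and so do not contain the theorem of [7].

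In this paper, we give a self-contained proof in two steps. First, every block of the Jacobian has the form $\mathbb E[\gamma_{ij}u_jv_i^{\mathrm T}]$, where $u_j$ and $v_i$ are quadratic polynomials centered at the $j$th and $i$th means. Second, the weight $|\gamma_{ij}|$ is at most the posterior probability of either component. Hölder's inequality therefore lets us integrate each polynomial against its own Gaussian, and the distances between the means never appear.

The first step is the missing information formula of Dempster, Laird and Rubin [1], written out for this model. Applying the Cauchy–Schwarz inequality to expectations that contain posterior weights is also a familiar device; see [8,12]. Our contribution is the way the weight is divided among the three factors. This replaces the lemma of [5] and the case analysis of [7], raises the exponent from $0.5-\varepsilon$ to $1-\varepsilon$ at a fixed scale, and dispenses with the assumption on the means.

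The statement in [7] needs one correction. Its hypotheses and the overlap do not change when the data are measured in different units, but the Euclidean norm of the Jacobian does. (The dependence of Euclidean analyses of EM on the parametrization is discussed in [13].) With no restriction on the scale of the covariances, the statement is false. We prove it under a scale condition that is necessary as well as sufficient, so our proof covers every family of mixtures satisfying the hypotheses of [7] for which the conclusion is true.

Section 2 describes the model and computes the Jacobian. Section 3 proves the main theorem and deduces correct convergence. Section 4, which is not needed for that proof, shows that the bound and the scale condition are sharp. Section 5 concludes.

## 2. Gaussian mixture, definitions and lemma

Let
$$
P(x|\Theta)=\sum_{j=1}^K\alpha_jP(x|m_j,\Sigma_j),\qquad x\in\mathbb R^d,\quad K\ge2,
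$$
where $P(x|m,\Sigma)$ is the Gaussian density, the $\alpha_j$ are positive with sum one, and the $\Sigma_j$ are positive definite. We regard $\theta_j=(\alpha_j,m_j,\Sigma_j)$ as a column vector of length $1+d+d^2$, and $\Theta=(\theta_1,\dots,\theta_K)$. The samples $x^{(1)},x^{(2)},\dots$ are i.i.d. from $P(x|\Theta^*)$. We write $\mathbb E$ for expectation and $\langle f\rangle=N^{-1}\sum_{t=1}^N f(x^{(t)})$ for the sample average.

With the posterior probabilities $h_j=\alpha_jP(x|m_j,\Sigma_j)/P(x|\Theta)$, the EM mapping $M_N:\Theta\mapsto\Theta^+$ is
$$
\alpha_j^+=\langle h_j\rangle,\qquad
m_j^+=\frac{\langle h_jx\rangle}{\langle h_j\rangle},\qquad
\Sigma_j^+=\frac{\langle h_j\,(x-\mu_j)(x-\mu_j)^{\mathrm T}\rangle}{\langle h_j\rangle}.
\tag{1}
$$
The center $\mu_j$ may be either $m_j$, as in [7], or $m_j^+$, as in the usual algorithm. These two versions were compared in [14], and all our results hold for both. As in [7], $DM_N(\Theta)$ is the Jacobian with respect to all entries of $\Theta$, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. Using the operator norm instead changes only the constants.

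Unless stated otherwise, $h_j$ is now evaluated at $\Theta^*$. The overlap measures of [5,7] are
$$
\gamma_{ij}=(\delta_{ij}-h_i)h_j,\qquad e_{ij}=\mathbb E|\gamma_{ij}|,\qquad e=e(\Theta^*)=\max_{i\ne j}e_{ij}.
$$
The letter $e$ always denotes the overlap, and the exponential function is written $\exp$. Since $|\gamma_{ij}|=h_ih_j$ for $i\ne j$ and $\gamma_{ii}=\sum_{k\ne i}h_ih_k$, we have, for all $i$ and $j$,
$$
|\gamma_{ij}|\le\min(h_i,h_j),\qquad \mathbb E|\gamma_{ij}|\le Ke.
\tag{2}
$$
Also, $h_j(x)P(x|\Theta^*)=\alpha_j^*P(x|m_j^*,\Sigma_j^*)$. Thus, for a standard Gaussian vector $Y$,
$$
\mathbb E[h_jf(x)]=\alpha_j^*\,\mathbb E f\big(m_j^*+\Sigma_j^{*1/2}Y\big).
\tag{3}
$$

Let $\lambda$ be the largest eigenvalue among $\Sigma_1^*,\dots,\Sigma_K^*$. Let $D_{\min}$ and $D_{\max}$ be the smallest and largest of the distances $\|m_i^*-m_j^*\|$, $i\ne j$. The assumptions of [7] are the following, with fixed positive $\alpha,\beta,\nu$.

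- **(C1)** $\alpha_j^*\ge\alpha$ for all $j$.
- **(C2)** All eigenvalues of all $\Sigma_j^*$ lie in $[\beta\lambda,\lambda]$.
- **(C3)** $\nu D_{\max}\le D_{\min}$.

We will not need (C3). For a family of mixtures with $e\to0$, the scale condition is

- **(C4)** $\lambda+\lambda^{-1}=O(e^{-0.5-\varepsilon})$ for every $\varepsilon>0$.

It holds, for example, when the means move apart with the covariances fixed, and when the covariances shrink around fixed means (see Section 4). Throughout, $c$ and $C$ are positive constants that depend only on $K,d,\alpha,\beta$ and may change from line to line.

Finally, put $z_j=x-m_j^*$ and $R_j=z_jz_j^{\mathrm T}-\Sigma_j^*$, and define the column vectors
$$
u_j=\Big(1,\ \frac{z_j}{\alpha_j^*},\ \frac{R_j}{\alpha_j^*}\Big),\qquad
v_j=\Big(\frac1{\alpha_j^*},\ \Sigma_j^{*-1}z_j,\ \frac12\Sigma_j^{*-1}R_j\Sigma_j^{*-1}\Big).
$$

**Lemma 1.** *Almost surely, $M_N(\Theta^*)\to\Theta^*$, and $DM_N(\Theta^*)$ converges to the matrix $DM(\Theta^*)$ whose block corresponding to $\partial\theta_j^+/\partial\theta_i^{\mathrm T}$ is*
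$$
B_{ji}=\mathbb E\big[\gamma_{ij}\,u_jv_i^{\mathrm T}\big].
\tag{4}
$$

**Proof.** The first claim follows from (3) and the strong law of large numbers. The vector $v_i$ is the gradient of $\log(\alpha_iP(x|m_i,\Sigma_i))$ at $\theta_i^*$, so $\mathrm dh_j=\sum_i\gamma_{ij}v_i^{\mathrm T}\mathrm d\theta_i$. The quotient rule applied to (1) gives
$$
\mathrm d\alpha_j^+=\langle \mathrm dh_j\rangle,\qquad
\mathrm dm_j^+=\frac{\langle (x-m_j^+)\,\mathrm dh_j\rangle}{\alpha_j^+},
$$
$$
\mathrm d\Sigma_j^+=\frac{\big\langle\big[(x-\mu_j)(x-\mu_j)^{\mathrm T}-\Sigma_j^+\big]\mathrm dh_j\big\rangle}{\alpha_j^+}
-\mathrm d\mu_j\,(m_j^+-\mu_j)^{\mathrm T}-(m_j^+-\mu_j)\,\mathrm d\mu_j^{\mathrm T}.
$$
The last two terms vanish if $\mu_j=m_j^+$, and tend to zero if $\mu_j=m_j$. When the other products are expanded, each average is that of a bounded function times a polynomial in $x$, so the strong law applies. Since $\theta_j^+\to\theta_j^*$ and $\mu_j\to m_j^*$, we get $\mathrm d\theta_j^+\to\mathbb E[u_j\,\mathrm dh_j]$, which is (4). ∎

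## 3. Main results

We can now prove the theorem of Ma and Fu, together with a stronger bound that is valid at every scale.

**Theorem 1.** *Suppose that $\Theta^*$ satisfies (C1) and (C2). Then, for every $p>2$, almost surely*
$$
\lim_{N\to\infty}\|DM_N(\Theta^*)\|=\|DM(\Theta^*)\|\le C\,(1+p\lambda)(1+p/\lambda)\,e^{1-2/p}.
\tag{5}
$$
*In particular, if $e\to0$ along a family satisfying (C1), (C2) and (C4), then*
$$
\|DM(\Theta^*)\|=o(e^{0.5-\varepsilon})\qquad\text{for every }\varepsilon>0.
\tag{6}
$$

**Proof.** The limit exists by Lemma 1. Apply Hölder's inequality to (4), with weight $|\gamma_{ij}|$ and exponents $p/(p-2)$, $p$, $p$, and then use (2):
$$
\|B_{ji}\|\le\mathbb E\big[|\gamma_{ij}|\,\|u_j\|\,\|v_i\|\big]
\le(Ke)^{1-2/p}\,\big(\mathbb E[h_j\|u_j\|^p]\big)^{1/p}\,\big(\mathbb E[h_i\|v_i\|^p]\big)^{1/p}.
\tag{7}
$$
By (3), the last two factors are Gaussian moments. Put $z_j=\Sigma_j^{*1/2}Y$ and $W=1+\|Y\|^2$. Then $\|z_j\|\le\sqrt{\lambda W}$ and $\|R_j\|\le\sqrt d\,\lambda W$, so (C1) and (C2) give
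$$
\|u_j\|\le C(1+\lambda W),\qquad \|v_j\|\le C(1+W/\lambda).
$$
Moreover, $(\mathbb EW^p)^{1/p}\le Cp$, because $W^p\le(4p)^p\exp(W/4)$ and $\mathbb E\exp(W/4)<\infty$. The two factors are thus at most $C(1+p\lambda)$ and $C(1+p/\lambda)$. Summing (7) over $i$ and $j$ proves (5).

For (6), let $0<\varepsilon<1$, take $p=6/\varepsilon$, and use (C4) with $\varepsilon/3$. The right side of (5) is then $O(e^{0.5-2\varepsilon/3})$. ∎

The consequences for the algorithm do not require (C4), because we are free to choose the unit of length. To express this, let
$$
\|\Theta\|_\lambda^2=\sum_{j=1}^K\big(\alpha_j^2+\|m_j\|^2/\lambda+\|\Sigma_j\|^2/\lambda^2\big).
$$

**Corollary 1.** *Suppose that $\Theta^*$ satisfies (C1) and (C2).*

(i) *The operator norm of $DM(\Theta^*)$ with respect to $\|\cdot\|_\lambda$, and hence its spectral radius, is at most $Cp^2e^{1-2/p}$ for every $p>2$.*

(ii) *There is $e_1>0$, depending only on $K,d,\alpha,\beta$, such that if $e\le e_1$, then $\Theta^*$ has a neighborhood $U$ in the parameter space with the following property. Almost surely, for all large $N$, $M_N$ is a contraction of $U$ into itself in the norm $\|\cdot\|_\lambda$. Its fixed point $\Theta^N$ is the only solution of the likelihood equations in $U$, the EM iterates converge to $\Theta^N$ from every point of $U$, and $\Theta^N\to\Theta^*$.*

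**Proof.** The change of units $x\mapsto x/\sqrt\lambda$ commutes with (1), preserves $e$, (C1) and (C2), and turns $\|\cdot\|_\lambda$ into $\|\cdot\|$. We may therefore assume that $\lambda=1$. Then (i) follows from (5). Taking $p=4$, we also get $\|DM(\Theta^*)\|\le1/4$ when $e$ is small enough.

For (ii), we use the uniform strong law [15, Theorem 2]: if $f(x,\Theta)$ is measurable in $x$, continuous in $\Theta$ on a compact set, and dominated there by an integrable function of $x$, then almost surely $\langle f\rangle\to\mathbb Ef$ uniformly on that set. The limit is continuous by dominated convergence.

Let $U$ be a small closed ball about $\Theta^*$ in the parameter space. On $U$, the summands that make up $M_N$ and $DM_N$ are bounded by a fixed polynomial in $\|x\|$, and the denominators have positive limits. Hence $DM_N$ converges uniformly on $U$ to a continuous limit. Shrink $U$ until this limit has norm at most $1/3$ on $U$.

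For large $N$, the mean value inequality shows that $M_N$ is $\tfrac12$-Lipschitz on $U$. It maps $U$ into itself because $M_N(\Theta^*)\to\Theta^*$. Banach's theorem gives a unique fixed point $\Theta^N$, which attracts all of $U$ and satisfies
$$
\|\Theta^N-\Theta^*\|\le2\|M_N(\Theta^*)-\Theta^*\|\to0.
$$
Finally, the likelihood equations are exactly the equations $M_N(\Theta)=\Theta$. ∎

## 4. Sharpness and examples

We next show that (5), with the best choice of $p$, loses only a constant factor.

**Theorem 2.** *There is $e_0>0$, depending only on $K,d,\alpha,\beta$, such that if (C1) and (C2) hold and $e\le e_0$, then, with $L=\log(1/e)$,*
$$
c\,eL\,(L+\lambda+\lambda^{-1})\le\|DM(\Theta^*)\|\le C\,eL\,(L+\lambda+\lambda^{-1}).
\tag{8}
$$
*Consequently, along a family satisfying (C1) and (C2) with $e\to0$, the conclusion (6) holds if and only if (C4) holds.*

**Proof.** The upper bound is (5) with $p=L$, since $e^{-2/L}=\exp(2)$.

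For the lower bound, choose $i\ne j$ with $e_{ij}=e$, and put $r=\|m_i^*-m_j^*\|/\sqrt\lambda$. By (C2), $P(x|\Theta^*)\le(2\pi\beta\lambda)^{-d/2}$ everywhere. On the ball $\|z_i\|\le\sqrt\lambda$, the $i$th and $j$th Gaussian densities are both at least $(2\pi\lambda)^{-d/2}\exp(-(r+1)^2/(2\beta))$. Restricting the integral to this ball, we obtain
$$
e=\int\frac{\alpha_i^*\alpha_j^*P(x|m_i^*,\Sigma_i^*)P(x|m_j^*,\Sigma_j^*)}{P(x|\Theta^*)}\,\mathrm dx\ \ge\ c\exp\big(-(r+1)^2/\beta\big).
$$
Thus $r^2\ge\beta L/2-C$. Let $q_k=z_k^{\mathrm T}\Sigma_k^{*-1}z_k-d$. If $e$ is small enough, then for every $x$,
$$
q_i+q_j\ge\frac{\|z_i\|^2+\|z_j\|^2}{\lambda}-2d\ge\frac{r^2}{2}-2d\ge cL.
\tag{9}
$$

The functions $1$ and $q_k$ can be read off from both $u_k$ and $v_k$:
$$
(1,0,0)\cdot u_k=(\alpha_k^*,0,0)\cdot v_k=1,\qquad
(0,0,\alpha_k^*\Sigma_k^{*-1})\cdot u_k=(0,0,2\Sigma_k^*)\cdot v_k=q_k.
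$$
These four test vectors have norms at most $1$, $1$, $C/\lambda$ and $C\lambda$, respectively. Applying them on the left and right of $B_{lk}$, $B_{kl}$ and $B_{kk}$, and using $\gamma_{kl}=\gamma_{lk}$, gives
$$
|\mathbb E[\gamma_{kl}q_k]|\le C\min(\lambda,\lambda^{-1})\|DM(\Theta^*)\|,\qquad
\mathbb E[\gamma_{kk}q_k^2]\le C\|DM(\Theta^*)\|
$$
for all $k$ and $l$. Now $h_ih_j=-\gamma_{ij}\le\min(\gamma_{ii},\gamma_{jj})$, so (9) yields
$$
cLe\le\mathbb E[h_ih_j(q_i+q_j)]\le C\min(\lambda,\lambda^{-1})\|DM(\Theta^*)\|,
$$
$$
cL^2e\le\mathbb E[h_ih_j(q_i+q_j)^2]\le2\mathbb E[\gamma_{ii}q_i^2]+2\mathbb E[\gamma_{jj}q_j^2]\le C\|DM(\Theta^*)\|.
$$
Together these give the lower bound in (8). It shows that (6) implies (C4), and the converse is in Theorem 1. ∎

The lower bound also holds for the Jacobian restricted to directions that keep $\sum_k\alpha_k=1$ and the $\Sigma_k$ symmetric. Indeed, the covariance directions used above are symmetric. A weight direction can be given sum zero by subtracting a multiple of $(\alpha_1^*,\dots,\alpha_K^*)$, and this vector lies in the kernel of $DM(\Theta^*)$ because $\sum_i\gamma_{ij}=0$.

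**Example 1.** Assume (C1) and (C2), and let $e\to0$ with $\lambda$ bounded above and with either $\lambda$ or $D_{\min}$ bounded away from zero. We claim that $\lambda+\lambda^{-1}=O(L)$. Only the case of $D_{\min}$ needs an argument. For $i\ne j$, split $\mathbb R^d$ along the hyperplane that bisects the segment from $m_i^*$ to $m_j^*$. Bound $h_ih_j$ by $h_i$ on the side of $m_j^*$, and by $h_j$ on the other side. By (3) and the Gaussian tail bound,
$$
e_{ij}\le\exp\big(-D_{\min}^2/(8\lambda)\big),\qquad\text{so}\qquad \lambda^{-1}\le 8L/D_{\min}^2 .
$$
Thus (C4) holds, and $\|DM(\Theta^*)\|$ has exact order $e\log^2(1/e)$.

**Example 2.** Let $d=1$, and take two components with proportions $1/2$, means $\pm s\sigma$ and variance $\sigma^2$. Conditions (C1)–(C3) hold with $\alpha=1/2$ and $\beta=\nu=1$. The overlap $e=e(s)$ does not depend on $\sigma$, and it tends to zero as $s\to\infty$. If we choose $\sigma^2=1/e(s)$, then (8) gives $\|DM(\Theta^*)\|\ge cL\to\infty$. Hence (C1)–(C3) alone do not imply (6). The same scaling affects Lemma 1 of [7] as it is stated there: for $g(x)=x^2$, its integral is $\sigma^2$ times a nonzero function of $s$.

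## 5. Conclusions

The overlap bound of Ma and Fu follows from the block formula (4) and the single inequality (7). For fixed $K$ and $d$, with mixing proportions bounded below and comparable covariance eigenvalues, their Euclidean bound holds exactly when the scale condition (C4) does, and no assumption on the arrangement of the means is needed. For small overlap and large samples, the algorithm converges locally to the consistent solution whatever the scale.

These results are local. They do not estimate the radius of the neighborhood of correct convergence or the sample size required. It would be useful to obtain such estimates in terms of the overlap when the covariance matrices are unequal and not spherical.
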